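# The Null Distribution of DeepBET: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBET tests whether $X$ and $Y$ are independent given $Z$ by applying binary expansion statistics to neural network residuals. Its main theorem [Yang et al., 2025] asserts a hypergeometric null approximation for every smoothness $p$ and intrinsic dimension $d_*$ of the regression functions. We show that this statement is false in general, and give a short proof of a corrected version. The proof shuffles the residuals one transposition at a time. A four-term identity bounds the effect of each transposition by the product of the two regression errors. This gives a finite-sample bound and, when $2p>d_*$, the asserted limit. For error densities that are Lipschitz or of bounded variation, the comparison holds at every depth. When $2p<d_*$, the asserted limit fails even with Gaussian errors, depth one and fixed regression functions.

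## 1 Introduction

Many tests of conditional independence regress out the confounders and then treat the residuals as if they were the true errors. Their validity depends on whether this substitution changes the null distribution.

We study this question for the DeepBET test of [Yang et al., 2025], which addresses
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
DeepBET fits two deep neural networks (DNNs) on one part of the sample. It then applies the binary expansion test (BET) of [Zhang, 2019] to the residuals on the other part. Theorem 1 of [Yang et al., 2025] states that each resulting statistic has the limit of its hypergeometric counterpart, however large $d_*$ is relative to $p$. The only argument for it that we know is the original one. It smooths the binary digits with a bump function, expands products of digits, and applies Taylor approximations.

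Related work falls into three groups.

- *Covariance methods* require the product of the regression errors to be $o(n^{-1/2})$ [Shah and Peters, 2020, Chernozhukov et al., 2018]. See also [Tang et al., 2026] for Gaussian additive noise and [Ai and Niu, 2026] for permutation calibration. The product condition used below comes from this literature.
- *Copula methods* compare the ranks of residuals with those of the errors through empirical process theory [Gijbels et al., 2015, Neumeyer et al., 2019].
- *Local permutation methods* are closest to our proof. [Kim et al., 2022] bound the effect of shuffling within bins of $Z$ by a product of distances between conditional laws. [Chen et al., 2026] reduce a total variation bound for such shuffles to single transpositions. We shuffle the whole test sample and use the Wasserstein distance, so the accumulated error need only be $o(\sqrt n)$.

We obtain three results. Theorem 1 compares the residual statistic with the error statistic for arbitrary estimators and depths. Its proof consists of a shift estimate, an identity and a telescoping sum, with no smoothing, Taylor expansion or empirical process. Theorem 2 deduces the DeepBET limit when $2p>d_*$. Theorem 3 shows that the limit fails when $2p<d_*$. **The published theorem therefore cannot be proved in its stated generality.** Theorem 3 has the longest proof, and Theorems 1 and 2 do not use it.

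Section 2 defines the statistic and states the positive results. Section 3 gives the counterexamples, and Section 4 lists the two cases left undecided. Proofs are in the Appendix.

## 2 The DeepBET statistic

The observations $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d. and follow the additive noise model
$$X_i=h(Z_i)+\epsilon_i,\qquad Y_i=g(Z_i)+\nu_i .$$
Each error is centred and independent of $Z_i$. We work under $H_0$ throughout, so $\epsilon_i,\nu_i,Z_i$ are mutually independent. As in [Yang et al., 2025], the errors have bounded densities, denoted by $f_1$ and $f_2$.

The sample is split into $\mathcal D_1$ and $\mathcal D_2=\{1,\dots,m\}$, both with size of order $n$. Estimators $\hat h,\hat g$ are fitted on $\mathcal D_1$. With $\delta=h-\hat h$ and $\eta=g-\hat g$, the residuals on $\mathcal D_2$ are
$$\hat\epsilon_i=\epsilon_i+\delta(Z_i),\qquad \hat\nu_i=\nu_i+\eta(Z_i).$$
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_Z)$. Under conditions (C1)–(C3) in the Appendix, the DNN estimators satisfy [Bauer and Kohler, 2019]
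$$E\|\delta\|^2+E\|\eta\|^2=O(n^{-2\gamma}\log^3n),\qquad \gamma=\frac{p}{2p+d_*}. \tag{1}$$
We use no other property of the networks.

### 2.1 Binary expansion statistics

Fix depths $d_1,d_2$, which may depend on $n$. The leading binary digits of the empirical distribution transforms are recorded by the *labels*
$$\hat U_i=\big\lceil 2^{d_1}\operatorname{rank}(\hat\epsilon_i)/m\big\rceil,\qquad \hat V_i=\big\lceil 2^{d_2}\operatorname{rank}(\hat\nu_i)/m\big\rceil .$$
For nonzero $\mathbf a\in\{0,1\}^{d_1}$, let $A(j)$ be the product of the $\pm1$ digits that $\mathbf a$ selects on the dyadic interval $((j-1)2^{-d_1},j2^{-d_1}]$. Define $B(j)$ from a nonzero $\mathbf b\in\{0,1\}^{d_2}$ in the same way. The symmetry statistic and the maximal statistic are
$$\hat S=\hat S_{\mathbf{ab}}=\sum_{i=1}^m A(\hat U_i)B(\hat V_i),\qquad \hat T=\frac{\sqrt{m-1}}{m}\max_{\mathbf a,\mathbf b\ne0}\hat S_{\mathbf{ab}} .$$
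The *oracle* versions $U,V,S,T$ use the errors in place of the residuals.

The averages $\bar A=m^{-1}\sum_iA(\hat U_i)$ and $\bar B=m^{-1}\sum_iB(\hat V_i)$ are nonrandom. When both vanish, $(S+m)/4$ is exactly $\operatorname{Hypergeometric}(m,m/2,m/2)$ [Zhang, 2019]. After standardization this law tends to $N(0,1)$. Theorem 1 of [Yang et al., 2025] is thus the assertion that
$$\hat S/\sqrt m\ \xrightarrow{d}\ N(0,1) \tag{2}$$
under (C1)–(C3) whenever $d_1,d_2=o(n^\gamma)$.

### 2.2 The null distribution

Let $d_W(\xi,\xi')=\sup|E\varphi(\xi)-E\varphi(\xi')|$, with the supremum over 1-Lipschitz $\varphi$. Let $\|f\|_{BV}\in[0,\infty]$ be the total variation of a function $f$, and put
$$\kappa_j=\min\{2^{d_j}\|f_j\|_\infty,\ \|f_j\|_{BV}\},\qquad j=1,2 .$$

**Theorem 1.** *For all estimators fitted on $\mathcal D_1$, all sample sizes and all depths,*
$$d_W(\hat S,S)\le 8m\,\kappa_1\kappa_2\,E\big(\|\delta\|\,\|\eta\|\big).$$
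*The same bound holds for $d_W(\max\hat S_{\mathbf{ab}},\max S_{\mathbf{ab}})$.*

The bound for the maximum carries no factor for the number of pairs $(\mathbf a,\mathbf b)$. For a unimodal density, $\kappa_j\le2\|f_j\|_\infty$ at every depth.

**Theorem 2.** *Assume (C1)–(C3), or just (1) and (C2) with $h,g$ bounded. Let $2p>d_*$, and suppose that one of the following holds:*

*(i) $2^{d_1+d_2}=o(n^{2\gamma-1/2}/\log^3n)$;*

*(ii) the depths are arbitrary, and each of $f_1,f_2$ is Lipschitz or of bounded variation.*

*Then $d_W(\hat S,S)=o(\sqrt m)$ and $d_W(\hat T,T)\to0$. In case (i), the limit (2) holds. In case (ii), it holds if and only if it holds for the oracle, and in particular whenever $\bar A,\bar B=o(m^{-1/4})$.*

*If the empirical distribution functions are replaced by the exact distribution functions of the residuals given $\mathcal D_1$, then (2) holds in both cases with no condition on $\bar A,\bar B$.*

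Case (i) includes the whole range $d_1+d_2=o(\log n)$ in which [Yang et al., 2025] study $\hat T$. Case (ii) includes all depths allowed in their Theorem 1. The last assertion covers the version of the statistic used in their appendix.

## 3 Counterexamples

### 3.1 Depth

For the rank statistic, some balance condition is necessary. Take $m=2^k$ and $d_1=d_2=k+1$, and let $\mathbf a,\mathbf b$ select only the last digit. Every label is even, so that digit is constant and $\hat S=m$. These depths are $o(n^\gamma)$, yet (2) fails.

### 3.2 Smoothness

The condition $2p>d_*$ addresses a more serious obstruction, which is present at depth one.

**Theorem 3.** *Let $2p<d_*$ and $d_1=d_2=1$, and let $\epsilon,\nu$ be independent standard normal variables. There are a bounded set in $\mathbb R^{d_*}$, on which $Z$ is uniform, and a family $\mathcal F$ of functions satisfying (C1) with common constants, with the following property.*

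*Take any measurable regression procedure that attains the rate (1) at each member of $\mathcal F$. Apply it separately to $(Z_i,X_i)_{i\in\mathcal D_1}$ and $(Z_i,Y_i)_{i\in\mathcal D_1}$. Then for every $e\in(1/2,\,1-2\gamma)$ there are $h,g\in\mathcal F$, not depending on $n$, such that*
$$\limsup_{n\to\infty}P\big(|\hat S|>n^{e}\big)\ge\tfrac12 .$$
*The same is true with exact distribution functions in place of empirical ones.*

The DNN estimator of (C3) is such a procedure. All the published hypotheses then hold, but neither $\hat S/\sqrt m$ nor $\hat T$ is tight. This contradicts both Theorem 1 and Theorem 2 of [Yang et al., 2025]. It also shows that the exponent in our bound $d_W(\hat S,S)=O(n^{1-2\gamma}\log^3n)$ is sharp in this range.

The gap in the original argument is in its Step 2. The mean value theorem evaluates the derivative of a smoothed digit at a point *between* the transformed error and the transformed residual. The probability of lying in the smoothing window is then bounded for the *endpoint*. But when the two endpoints have opposite digits, the intermediate point lies in a window, however narrow the windows are.

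A related need for undersmoothing is known for the worst-case risk of covariance functionals with wavelet estimators [McGrath and Mukherjee, 2022]. General bias–variance lower bounds are given by [Derumigny and Schmidt-Hieber, 2023]. To refute (2), we need a lower bound in probability, at a fixed distribution, that covers network least squares.

## 4 Discussion

Replacing errors by residuals moves the law of a binary expansion statistic by at most a multiple of $m\,E(\|\delta\|\|\eta\|)$. The binary form of the statistic does not remove the product-rate requirement familiar from covariance tests. For the DNN rate (1), the threshold is $2p=d_*$.

Two cases of the published statement are neither proved nor refuted here. One is the boundary $2p=d_*$. The other has $2p>d_*$, depths beyond (i), and an error density that is neither Lipschitz nor of bounded variation. We have not examined power or the multiple-split calibration.

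## References

[Ai and Niu, 2026] Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

[Antos et al., 2000] Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83.

[Bauer and Kohler, 2019] Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *The Annals of Statistics*, 47(4):2261–2285.

[Chen et al., 2026] Chen, D., Hore, R., and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

[Chernozhukov et al., 2018] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

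[Derumigny and Schmidt-Hieber, 2023] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *The Annals of Statistics*, 51(4).

[Garg et al., 2014] Garg, A., Ma, T., and Nguyen, H. L. (2014). On communication cost of distributed statistical estimation and dimensionality. arXiv:1405.1665.

[Gijbels et al., 2015] Gijbels, I., Omelka, M., and Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. *Scandinavian Journal of Statistics*, 42(4).

[Hadar et al., 2019] Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

[Hájek, 1960] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:361–374.

[Kim et al., 2022] Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2022). Local permutation tests for conditional independence. *The Annals of Statistics*, 50(6).

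[Maurey, 1979] Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences, Paris*, 288.

[McGrath and Mukherjee, 2022] McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

[Neumeyer et al., 2019] Neumeyer, N., Omelka, M., and Hudecová, Š. (2019). A copula approach for dependence modeling in multivariate nonparametric time series. *Journal of Multivariate Analysis*, 171.

[Shah and Peters, 2020] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3).

[Tang et al., 2026] Tang, Y., Ma, Y., and Li, B. (2026). Semiparametric efficiency of residual correlation testing under Gaussian additive noise models. arXiv:2606.01011.

[Yang et al., 2025] Yang, Y., Zhang, K., and Zhong, P.-S. (2025). Testing conditional independence with deep neural network based binary expansion testing (DeepBET). *AISTATS*, PMLR 258:4690–4698.

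[Zhang, 2019] Zhang, K. (2019). BET on independence. *Journal of the American Statistical Association*, 114(528):1620–1637.

## Appendix A. Proofs

### A.1 Conditions

Write $p=q+s$ with $q$ a nonnegative integer and $0<s\le1$. A function is *$(p,C)$-smooth* if its partial derivatives of order $q$ are $s$-Hölder with constant $C$. A *generalized hierarchical interaction model* of order $d_*$ has the form $f(a_1^Tz,\dots,a_{d_*}^Tz)$ at level 0. At level $l+1$ it is a finite sum of $d_*$-variate outer functions evaluated at models of level $l$.

The conditions of [Yang et al., 2025] are as follows.

**(C1)** $Z$ has bounded support, and $h,g$ are such models of finite level. Their component functions are $(p,C)$-smooth with bounded derivatives of orders $0,\dots,q$, and the outer functions are Lipschitz.

**(C2)** $Ee^{cX^2}$ and $Ee^{cY^2}$ are finite for some $c>0$.

**(C3)** $\hat h,\hat g$ are the least squares estimators over the hierarchical networks $\mathcal H^{(l)}$ of [Bauer and Kohler, 2019] matching these models. The width parameter is $M^*=\lceil c'n^{d_*/(2p+d_*)}\rceil$ and the weights are bounded by $n^{c''}$, for large constants $c',c''$. The activation is $N$-admissible with $N\ge q$, as the logistic function is.

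Theorem 1 of [Bauer and Kohler, 2019] states that these estimators, truncated at a multiple of $\log n$, satisfy (1). [Yang et al., 2025] quote the rate without the truncation. Our results apply to either version as soon as it satisfies (1).

### A.2 The null distribution

**Proof of Theorem 1.** Condition on $\mathcal D_1$, so that $\delta$ and $\eta$ are fixed. Given $\mathbf Z=(Z_1,\dots,Z_m)=z$, the label vectors $\hat U$ and $\hat V$ are independent. Call their probability mass functions $P_z$ and $Q_z$. For a vector $v$ and a permutation $\sigma$, write $v\sigma=(v_{\sigma(i)})_{i\le m}$. Let $\tau=\tau_{jk}$ exchange $j$ and $k$.

*Step 1: Shifting one residual.* Hold all residuals except $\hat\epsilon_j$ fixed. As $\hat\epsilon_j$ increases, the ranks $r$ and $r+1$ change hands once for each $r$. The vector $\hat U$ changes only if these two ranks have different labels. Hence $\hat U$ is constant on each of at most $2^{d_1}$ intervals of values of $\hat\epsilon_j$.

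Shifting $\hat\epsilon_j$ by $x$ changes the probability of each interval by at most $\|f_1\|_\infty|x|$. It also changes the density of $\hat\epsilon_j$ by at most $\|f_1\|_{BV}|x|$ in $L^1$. So the law of $\hat U$ moves by at most $\kappa_1|x|$ in $\ell^1$. Replacing $z$ by $z\tau$ shifts two residuals. The same reasoning applies to $\hat V$, and therefore
$$\|P_z-P_{z\tau}\|_1\le2\kappa_1|\delta(z_j)-\delta(z_k)|,\qquad \|Q_z-Q_{z\tau}\|_1\le2\kappa_2|\eta(z_j)-\eta(z_k)|. \tag{3}$$

*Step 2: One transposition.* Let $D(u,v)$ satisfy $|D|\le4$ and $D(u,v\tau)=-D(u,v)$. Put $[P,Q]=\sum_{u,v}D(u,v)P(u)Q(v)$. The errors are i.i.d., so $Q_{z\tau}(v)=Q_z(v\tau)$, and hence $[P,Q_{z\tau}]=-[P,Q_z]$ for every $P$. Since $\mathbf Z\tau$ has the law of $\mathbf Z$,
$$E\big[P_{\mathbf Z}-P_{\mathbf Z\tau},\,Q_{\mathbf Z}-Q_{\mathbf Z\tau}\big]=2E[P_{\mathbf Z},Q_{\mathbf Z}]+2E[P_{\mathbf Z\tau},Q_{\mathbf Z\tau}]=4\,ED(\hat U,\hat V).$$
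By (3) and the Cauchy–Schwarz inequality,
$$|ED(\hat U,\hat V)|\le4\kappa_1\kappa_2\,E\big(|\delta(Z_j)-\delta(Z_k)|\,|\eta(Z_j)-\eta(Z_k)|\big)\le8\kappa_1\kappa_2\|\delta\|\,\|\eta\|. \tag{4}$$

*Step 3: Shuffling.* Let $\phi(u,v)$ be a 1-Lipschitz function of $\sum_iA(u_i)B(v_i)$, or of the maximum of these sums over $(\mathbf a,\mathbf b)$. Exchanging two entries of $v$ changes $\phi$ by at most 4. The same is then true of $\phi_k(u,v)$, the average of $\phi(u,v\sigma)$ over all permutations $\sigma$ of $\{1,\dots,k\}$. Grouping these permutations by the value $j=\sigma(k)$ gives
$$\phi_k(u,v)-\phi_{k-1}(u,v)=\frac1k\sum_{j<k}\big\{\phi_{k-1}(u,v\tau_{jk})-\phi_{k-1}(u,v)\big\}.$$
(This is the decomposition behind the Fisher–Yates shuffle and the martingale of [Maurey, 1979].) Each expression in braces is a function $D$ as in Step 2. Summing (4) over $k=2,\dots,m$ yields
$$|E\phi_m(\hat U,\hat V)-E\phi(\hat U,\hat V)|\le8m\kappa_1\kappa_2\|\delta\|\,\|\eta\|.$$

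The residuals are i.i.d. without ties. So after a uniform shuffle of $\hat V$, the two label vectors are independent uniform arrangements of their fixed lists of labels. This is the law of $(U,V)$, so $E\phi_m(\hat U,\hat V)=E\phi(U,V)$. Averaging over $\mathcal D_1$ finishes the proof. ∎

**Proof of Theorem 2.** By Theorem 1 and (1), both $d_W(\hat S,S)/\sqrt m$ and $d_W(\hat T,T)$ are $O(\kappa_1\kappa_2n^{1/2-2\gamma}\log^3n)$. The condition $2p>d_*$ means $\gamma>1/4$. So this bound tends to zero in case (i), and also for densities of bounded variation.

If $f_1$ is $L$-Lipschitz and $|x|\le1$, splitting the integral at $|y|=1+\log n$ gives
$$\int|f_1(y-x)-f_1(y)|\,dy\le2L(1+\log n)|x|+2P(|\epsilon|>\log n).$$
The last term is $O(1/n)$ by (C2). For $|x|>1$ the integral is at most $2|x|$. Step 1 therefore holds with $O(|x|\log n+1/n)$ in place of $\kappa_1|x|$, and likewise for $f_2$. Steps 2 and 3 then give the bound $O(n^{1/2-2\gamma}\log^5n)\to0$.

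For the oracle, the number of indices with $A(U_i)=B(V_i)=1$ is hypergeometric with parameters $m$, $m(1+\bar A)/2$ and $m(1+\bar B)/2$. The statistic $S$ is an affine function of this count, with
$$ES=m\bar A\bar B,\qquad \operatorname{var}S=\frac{m^2}{m-1}(1-\bar A^2)(1-\bar B^2).$$
A hypergeometric variable whose variance diverges is asymptotically normal [Hájek, 1960]. Hence $S/\sqrt m\to N(0,1)$ if $\bar A,\bar B=o(m^{-1/4})$. This holds in case (i). Indeed, $\sum_jA(j)=0$ and each label's multiplicity is within 1 of $m2^{-d_1}$, so $|\bar A|\le2^{d_1}/m$. Likewise $|\bar B|\le2^{d_2}/m$.

Finally, use the exact distribution functions and condition on $\mathcal D_1$. The labels are uniform, so $\alpha(z)=E\{A(\hat U_1)\mid Z_1=z\}$ and $\beta(z)=E\{B(\hat V_1)\mid Z_1=z\}$ have mean zero. The summands of $\hat S$ are i.i.d. signs with mean
$$\mu=\langle\alpha,\beta\rangle=\tfrac12E\big[\{\alpha(Z_1)-\alpha(Z_2)\}\{\beta(Z_1)-\beta(Z_2)\}\big].$$
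Each label is again constant on at most $2^{d_1}$, respectively $2^{d_2}$, intervals. The shift bounds above therefore apply to both differences and give $\mu=o_p(m^{-1/2})$. The Berry–Esseen theorem gives (2). ∎

### A.3 The counterexample

The idea is to give $h$ and $g$ a common component that is slightly too fine to be learned. The next lemma shows that the remaining estimation errors cannot reliably cancel its contribution. Its proof adapts the strong data processing method of distributed estimation [Garg et al., 2014, Hadar et al., 2019].

**Lemma 1.** *Let $\theta$ be uniform on $\{\pm1\}^k$. Let $O_j=\lambda_j\theta_j+G_j$, where the $G_j$ are independent standard normal variables, independent of $\theta$, and $0\le\lambda_j\le\lambda\le1$. Let $u,w$ be random elements of a separable Hilbert space, with norms at most $R$, such that $w\to\theta\to O\to u$ is a Markov chain. If $u^*$ has the law of $u$ and is independent of $w$, then for $x>0$,*
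$$P(\langle u,w\rangle>2x)\le P(\langle u^*,w\rangle\ge x)+3R\sqrt{\lambda/x}.$$

**Proof of Lemma 1.** It suffices to treat finite dimension, since the general case follows by projection and the portmanteau theorem. Put $W=u+\sigma\zeta$, where $\zeta$ is an independent standard Gaussian vector. Writing $I$ for mutual information,
$$I(O;W)\le E\,\mathrm{KL}\big(N(u,\sigma^2\mathrm{Id})\,\big\|\,N(0,\sigma^2\mathrm{Id})\big)\le R^2/(2\sigma^2).$$

Let $J_j=(W,O_1,\dots,O_{j-1})$. The variable $F_j=E(\theta_j\mid O,W)=\tanh(\lambda_jO_j)$ is symmetric. So for real $y$,
$$Ee^{yF_j}\le E\cosh(y\lambda_jO_j)=\cosh(y\lambda_j^2)\,e^{y^2\lambda_j^2/2}\le e^{y^2\lambda^2}.$$
The variational formula for relative entropy gives $yE(F_j\mid J_j)\le \mathrm{KL}(P_{O_j\mid J_j}\|P_{O_j})+y^2\lambda^2$. Optimize over $y$, and bound the relative entropy of $\theta_j$ by its $\chi^2$ divergence. This gives
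$$I(\theta_j;J_j)\le E\{E(\theta_j\mid J_j)^2\}=E\{E(F_j\mid J_j)^2\}\le4\lambda^2I(O_j;J_j).$$
Given $O_{<j}$, the signs $\theta_{<j}$ are independent of $(\theta_j,W)$. By the chain rule and data processing,
$$I(w;W)\le I(\theta;W)=\sum_jI(\theta_j;W,\theta_{<j})\le\sum_jI(\theta_j;J_j)\le4\lambda^2I(O;W)\le\frac{2\lambda^2R^2}{\sigma^2}.$$

By Pinsker's inequality, the law of $(W,w)$ is within $\lambda R/\sigma$ in total variation of the law of $(u^*+\sigma\zeta,w)$. Each of the two events $\pm\sigma\langle\zeta,w\rangle\ge x/2$ has probability at most $\sigma R/x$, by symmetry and Markov's inequality. Adding the noise, changing the law and removing the noise gives
$$P(\langle u,w\rangle>2x)\le P(\langle u^*,w\rangle\ge x)+\lambda R/\sigma+2\sigma R/x .$$
Take $\sigma=\sqrt{\lambda x}$. ∎

**Proof of Theorem 3.** Write $d=d_*$. We use random bumps at infinitely many scales, as in the individual lower bounds of [Antos et al., 2000].

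*Step 1: The construction.* Place cubes of side $\ell^{-2}$, $\ell\ge1$, next to each other in $\mathbb R^d$. Cut the $\ell$-th cube into $2^{\ell d}$ cells of side $r_\ell=\ell^{-2}2^{-\ell}$, with centres $z_{\ell j}$. Let $Z$ be uniform on the union of the concentric half-size copies of all cells. The $\ell$-th cube has probability $\pi_\ell\propto\ell^{-2d}$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]^d$. For signs $\theta_{\ell j}$ and $t_\ell$, set
$$\chi_\ell(z)=c_0r_\ell^p\sum_j\theta_{\ell j}\,\psi\Big(\frac{z-z_{\ell j}}{r_\ell}\Big),\qquad g=\sum_\ell\chi_\ell,\qquad h=\sum_\ell t_\ell\chi_\ell .$$
Let $\mathcal F$ consist of all such sums. The bumps have disjoint supports, so the series of derivatives up to order $q$ converge uniformly. The derivatives of order $q$ of the bumps share one $s$-Hölder constant, and summation at most doubles it. Thus (C1) holds at level 0 for small $c_0$. Condition (C2) holds because the errors are Gaussian.

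Draw all signs independently and uniformly. Until the last paragraph, probabilities include this draw.

For a small $\xi>0$, take $\ell=\lceil\{(2p+d)^{-1}+\xi\}\log_2n\rceil$. Abbreviate $\chi=\chi_\ell$, $t=t_\ell$ and $\theta=(\theta_{\ell j})_j$, and put
$$k=2^{\ell d},\quad \rho=c_0r_\ell^p,\quad \Delta=\|\chi\|^2=\pi_\ell\rho^2,\quad \lambda=\rho\sqrt{2n/k},\quad R=n^{-\gamma}\log^2n .$$
Then $k\asymp n^{1-2\gamma+\xi d}$ and $\lambda=n^{-\xi(p+d/2)+o(1)}$, while $\rho^2$ and $\Delta$ are both $n^{-2\gamma-2\xi p+o(1)}$. Since $2p<d$,
$$\lambda R^2/\Delta=n^{-\xi(d/2-p)+o(1)}\to0. \tag{5}$$
For $\xi$ small enough, we also have
$$\rho+k^{-1/2}=o(R),\qquad R^3=o(\Delta),\qquad n^e=o(m\Delta),\qquad k\exp\{-n/(3k)\}\to0. \tag{6}$$
By (1), Markov's inequality and dominated convergence over the signs, $\|\delta\|+\|\eta\|=o_p(R)$. For any fixed $y\in L^2(P_Z)$, independence of the signs gives
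$$E\langle\chi,y\rangle^2=\rho^2\sum_j\langle\mathbf 1_{\text{cell }j},y\rangle^2\le\rho^2\|y\|^2/k. \tag{7}$$

*Step 2: The drift of $\hat S$.* Given the signs and $\mathcal D_1$, let $M_1,M_2$ be the medians of $\hat\epsilon_1,\hat\nu_1$. Put $\tilde A_i=\operatorname{sign}(\hat\epsilon_i-M_1)$ and $\tilde B_i=\operatorname{sign}(\hat\nu_i-M_2)$. Their conditional means given $Z_i$ are the centred functions
$$\alpha=\Psi(\delta-M_1),\qquad\beta=\Psi(\eta-M_2),$$
where $\Psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function.

Both $A(\hat U_i)$ and $\tilde A_i$ are obtained by thresholding $\hat\epsilon_i$, so their nonzero differences all have the same sign. Therefore
$$\sum_i|A(\hat U_i)-\tilde A_i|\le1+\Big|\sum_i\tilde A_i\Big|=O_p(\sqrt m),$$
and similarly for $B$. The sum $\sum_i\tilde A_i\tilde B_i$ is the version of $\hat S$ with exact distribution functions, and its terms are conditionally i.i.d. Both versions thus satisfy
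$$\hat S=m\langle\alpha,\beta\rangle+O_p(\sqrt m). \tag{8}$$

We have $|\Psi'|,|\Psi''|\le1$. Since $\langle\alpha,1\rangle=0$, it follows that $|\Psi(M_1)|\le\|\delta\|$, so $M_1=o_p(R)$. Likewise $M_2=o_p(R)$. Define
$$u=\Psi(\delta-t\chi),\qquad v=\Psi(\eta-\chi),\qquad c_1=\Psi'(0).$$
The norms of $u,v,\beta$ are $o_p(R)$. The inequality $|\Psi(x+y)-\Psi(x)-c_1y|\le|y|(|x|+|y|)$ and the bound $|\chi|\le\rho$ give, in $L^2(P_Z)$,
$$\alpha=u+c_1(t\chi-M_1)+o_p(R^2),\qquad \beta=v+c_1(\chi-M_2)+o_p(R^2).$$
Insert the first expansion into $\langle\alpha,\beta\rangle$, using $\langle1,\beta\rangle=0$. Insert the second into $\langle\chi,\beta\rangle$, using $\langle\chi,1\rangle=o_p(R^2)$ from (6) and (7). Since $R^3=o(\Delta)$,
$$t\langle\alpha,\beta\rangle=c_1^2\Delta+c_1\langle v,\chi\rangle+\langle u,t\beta\rangle+o_p(\Delta). \tag{9}$$

*Step 3: The drift is not cancelled.* On the right side of (9), replace each of $u,v,\beta$ by zero when its own norm exceeds $R$. This changes nothing with probability tending to one.

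Condition on the training covariates and on all signs with index $\ell'\ne\ell$. By Chernoff's bound and (6), with probability tending to one each cell $j$ of the $\ell$-th cube contains $N_j\le2n/k$ training points. Work on this event.

Sum the training responses $Y_i$ in cell $j$ and divide by $\sqrt{N_j}$. The result is $\rho\sqrt{N_j}\,\theta_j$ plus standard normal noise. For an empty cell, use fresh noise. These statistics are sufficient for $\theta$. The function $g-\chi$ is now fixed, so $v=\Psi(g-\chi-\hat g)$ depends only on the training responses $Y_i$. Lemma 1 therefore applies to the pairs $(v,\pm\chi)$. By (7), $\langle v^*,\chi\rangle=O_p(\rho R/\sqrt k)=o_p(\Delta)$. Taking $x$ to be any fixed positive multiple of $\Delta$ and using (5), we obtain
$$\langle v,\chi\rangle=o_p(\Delta).$$

In the same way, $u=\Psi(h-t\chi-\hat h)$ depends only on the training responses $X_i$, whose sign vector is $t\theta$. The element $w=-t\beta$ depends only on $t$, $\theta$ and the training errors $\nu_i$. It is thus independent of those responses given $t\theta$, and Lemma 1 applies to $(u,w)$ with sign vector $t\theta$. Because $t$ is independent of $\beta$, the variable $\langle u^*,w\rangle$ is symmetric. Taking $x=c_1^2\Delta/8$ gives
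$$P\big(\langle u,t\beta\rangle<-c_1^2\Delta/4\big)\le\tfrac12+o(1).$$

These bounds are uniform on the conditioning event. By (9), $|\langle\alpha,\beta\rangle|\ge c_1^2\Delta/2$ with probability at least $\frac12-o(1)$. By (6) and (8), $P(|\hat S|>n^e)\ge\frac12-o(1)$. The law of the signs does not depend on $n$, so the reverse Fatou lemma gives
$$E\Big[\limsup_{n\to\infty}P\big(|\hat S|>n^e\mid h,g\big)\Big]\ge\tfrac12 .$$
Some fixed pair $h,g\in\mathcal F$ therefore has the asserted property. ∎
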